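# From Null Spaces to Global Minima: How Counting Equations Solves the Linear Masked Autoencoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked autoencoders (MAEs) learn features by reconstructing an input whose patches have been partly hidden. For linear MAEs, Bisulco, Ramesh, Balestriero and Chaudhari expressed the optimal weights through the leading eigenvectors of a single matrix. Their proof classifies the critical points of a trace functional, while the shorter route through reduced-rank regression relies on the Eckart–Young theorem. This note gives a proof that needs neither. After completing a square, we bound the loss of every network using the fact that $i-1$ homogeneous linear equations in $i$ unknowns have a nonzero solution. The argument allows repeated eigenvalues and competing networks of any rank. Its equality case identifies all global minima, and a separate short calculation describes the critical points.

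## 1. Introduction

Masked reconstruction is widely used to pretrain vision models [8], and its linear version can be solved exactly. The main theorem of Bisulco et al. [2] gives the optimal linear encoder and decoder for every masking ratio and patch size. They use it to explain how these two choices set the spatial scale of the learned features.

The difficulty in the theorem is global optimality, since the loss is not convex in the weights. The usual approach solves two optimization problems in turn: it finds the best encoder for each decoder, and then the best decoder. A citation of the Eckart–Young theorem [5] can replace these steps, but that theorem contains the same difficulty.

Our starting point is that *the directions a decoder cannot output already account for the optimal error*. In those directions the encoder is irrelevant, so there is nothing to optimize. This note contributes the following:

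1. We prove the theorem of [2] without derivatives, matrix square roots, singular value decompositions or any low-rank approximation theorem. The only outside result is the spectral theorem, which is needed to state the conclusion.
2. We read off all global minima from the equality case of the same argument, including when eigenvalues are tied.
3. We recover the description of critical points that accompanies the theorem in [2], with no rank assumption on the decoder.

## 2. Masked Autoencoders with Linear Layers

Let the rows of $X\in\mathbb R^{n\times d}$ be the samples, with the $d$ coordinates split into patches of size $p$. A random mask $R\in\{0,1\}^{n\times d}$ hides each patch of each sample independently with probability $m\in[0,1]$. Fix $1\le k\le d$. An encoder $A\in\mathbb R^{d\times k}$ and a decoder $B\in\mathbb R^{k\times d}$ incur the loss

$$
\ell_m(A,B)=\mathbb E_R\,\|X-(R\odot X)AB\|^2, \tag{1}
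$$

where $\odot$ is the entrywise product and the norm is the Frobenius norm. Put

$$
\begin{aligned}
S&=X^\top X, & V&=(1-m)S+m\operatorname{blkdiag}_p(S),\\
F&=V^{-1}S, & M&=SV^{-1}S=F^\top VF.
\end{aligned} \tag{2}
$$

Here $\operatorname{blkdiag}_p$ keeps the entries whose two indices share a patch and sets the others to zero. The matrix $V$ is a convex combination of positive semidefinite matrices. As in [2], we take it to be invertible, so it is positive definite.

Let $u_1,\dots,u_d$ be any orthonormal eigenbasis of $M$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and write $U_k=[u_1\ \cdots\ u_k]$.

### 2.1. Identifying the optimal encoder and decoder

**Theorem 1** (Bisulco et al. [2]). *For every invertible $C\in\mathbb R^{k\times k}$, the pair*

$$
B=CU_k^\top,\qquad A=V^{-1}X^\top XB^\top(BB^\top)^{-1}=FU_kC^{-1} \tag{3}
$$

*is a global minimizer of* (1). *The minimum is $\operatorname{Tr}S-(1-m)\sum_{i\le k}\lambda_i$.*

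The complete proof is in Appendix A. Up to a constant and a factor $1-m$, the loss is a squared distance from $AB$ to $F$. A unit vector $z$ with $Bz=0$ contributes $z^\top Mz$ to this distance, whatever the encoder is. Counting equations gives orthonormal vectors of this kind that contribute at least $\lambda_{k+1},\dots,\lambda_d$. **Every network therefore loses at least the sum of the last $d-k$ eigenvalues, and the network in (3) loses exactly that.**

**Remark 1.** Equation (3) corrects two misprints in the statement in [2]. The transpose on $U_k$ is missing there, and an extra $C^{-1}$ follows $(BB^\top)^{-1}$. The transpose is required by the dimensions. To see that the extra factor must go, take $n=d=k=p=1$, $X=1$ and $m<1$, so that $\ell_m=m+(1-m)(1-AB)^2$. With $C=2$, the printed formula gives $AB=1/2$, which is not optimal. The encoder in (3) is the one derived in the appendix of [2].

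**Remark 2.** The proof uses only that $V$ is positive semidefinite, $VF=S$ and $M=F^\top VF$. If $m<1$, then $V\succeq(1-m)S$ gives $\ker V\subseteq\ker S$, and hence $VV^+S=S$. So in this case Theorem 1 also holds for singular $V$, with the pseudoinverse $V^+$ in place of $V^{-1}$.

### 2.2. Are there other minima or critical points?

Theorem 1 does not depend on the next two statements, which complete the picture given in [2]. Both are proved in Appendix B, with $V$ invertible.

**Proposition 2.** *Let $m<1$. A pair $(A,B)$ is a global minimizer if and only if $AB=FU_kU_k^\top$ for some choice of the ordered orthonormal eigenbasis. If $k\le\operatorname{rank}X$, every global minimizer has the form* (3) *for some such choice.*

**Proposition 3.** *Let $m<1$. At every critical point of* (1), *the row space of $B$ is spanned by eigenvectors of $M$, and $AB=FP$, where $P$ is the orthogonal projector onto that space. The critical points with $\operatorname{rank}B=k$ are exactly the pairs $(FQC^{-1},\,CQ^\top)$, where $C$ is invertible and the columns of $Q$ are $k$ orthonormal eigenvectors of $M$.*

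When the eigenvalues are distinct, there are thus $\binom dk$ families of critical points with a full-rank decoder.

> **Section Summary**
>
> 1. The null space of the decoder alone gives a sharp lower bound on the loss.
> 2. The top $k$ eigenvectors of $M$ attain this bound.
> 3. At any critical point, the row space of the decoder is spanned by eigenvectors of $M$.

## 3. From optimizing to counting: What becomes simpler?

All the routes below average over the mask, and so does ours. They differ in how they establish global optimality.

**How does the proof compare with the original?** The argument in [2] differentiates in $A$ and substitutes the solution, which requires $BB^\top$ to be invertible. It then differentiates the resulting trace functional, classifies its critical points by simultaneous diagonalization, and compares their values. A complete version must also treat rank-deficient decoders and check that the optimum is attained. Appendix A bounds the loss of an arbitrary pair directly, so none of these steps arises.

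**How does it compare with reduced-rank regression?** The shortest earlier route we know views (1) as a reduced-rank regression, whose solution goes back to Izenman [10]. Rudkiewicz and Verbockhaven [14] give a recent derivation. They whiten with a matrix square root, apply the Eckart–Young theorem, and convert the truncated singular value decomposition back to Izenman's formula.

To be self-contained, this route must include a proof of Eckart–Young. One standard proof uses Weyl's inequalities for the singular values of the residual. The most elementary one also makes whitening unnecessary, and proceeds as follows after the square is completed:

1. Choose a rank-$k$ orthogonal projector $P$ whose range contains the rows of $B$. Use an orthogonal decomposition to show that replacing $AB$ by $FP$ does not increase the loss.
2. Express the remaining loss through the weights $t_i=\|Pu_i\|^2$. Show that $0\le t_i\le1$ and $\sum_i t_i=k$.
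3. Prove that such weights satisfy $\sum_i\lambda_it_i\le\sum_{i\le k}\lambda_i$.

The first step optimizes the encoder. The other two optimize the decoder and amount to Ky Fan's maximum principle [6]. **Our proof replaces all three steps by one choice of vectors and one displayed line, Eq. (5).** The saving is smaller here than against [2], but both auxiliary optimization problems disappear. The only eigenvalue estimate left is that an average of $\lambda_1,\dots,\lambda_i$ is at least $\lambda_i$.

## 4. Related Work

The relevant literature concerns linear networks, averaging over noise, and eigenvalue inequalities.

**Linear networks.** Baldi and Hornik [1] described the critical points of two-layer linear networks, and Zhou and Liang [18] removed their nondegeneracy assumptions. Propositions 2 and 3 are instances of this theory, and we do not claim them as new results. Combining the two stationarity equations, as we do for Proposition 3, follows the idea of [1].

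**Averaging over noise.** Chen et al. [4] computed the moments of masked data in closed form, and our first step is the patchwise version of that calculation, as in [2]. Completing the square is standard in regression [14]. For $p=1$, the model is, up to rescaling, the dropout autoencoder studied by Steck [15]. Its low-rank solution follows from Jin et al. [11], as Li et al. [12] note. Recent work on masked regression [17] and mask resampling [13] addresses statistical questions that we do not consider.

**Eigenvalue inequalities.** Intersecting a null space with the span of $k+1$ leading singular vectors is the textbook proof of optimal low-rank approximation in the spectral norm [7]. Our first vector is chosen in exactly this way. Orthonormal vectors adapted to nested subspaces appear in the extremal principles of Wielandt [16] and of Hersch and Zwahlen [9]. Blum, Hopcroft and Kannan [3] make a related choice inside a candidate best-fit subspace. We claim no priority for this device. Our contribution is to apply it to the null space of the decoder, where it yields Theorem 1 with no intermediate result.

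## 5. Conclusion

The optimal linear MAE can be derived from two moments of the mask, a completed square and a count of linear equations. The masking ratio and patch size enter only through the moments, and the bottleneck enters the lower bound only through the count. The argument relies on a loss that scores every output coordinate, as (1) does. It does not cover the variant that scores only hidden patches, where the quadratic term depends on the output patch.

---

# Supplementary Material

## A. Linear MAEs: Proving Theorem 1

**Completing the square.** Let $q=1-m$ and $Y=R\odot X$. Two coordinates of a sample are both visible with probability $q$ if they share a patch, and $q^2$ otherwise. Hence $\mathbb E\,Y=qX$ and $\mathbb E\,Y^\top Y=qV$. Writing $W=AB$ and using $VF=S$, we get

$$
\begin{aligned}
\ell_m(A,B)&=\operatorname{Tr}\big(S-2qW^\top S+qW^\top VW\big)\\
&=\operatorname{Tr}(S-qM)+q\operatorname{Tr}H,
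\end{aligned} \tag{4}
$$

where $H=(F-W)^\top V(F-W)$ is positive semidefinite.

**Counting equations.** Let $(A,B)$ be arbitrary. For $i=k+1,\dots,d$ in turn, choose a unit vector $z_i\in\operatorname{span}(u_1,\dots,u_i)$ that satisfies $Bz_i=0$ and is orthogonal to the vectors already chosen. This is possible because we impose $k+(i-k-1)=i-1$ homogeneous linear equations on a space of dimension $i$. Then

$$
\operatorname{Tr}H\ \ge\ \sum_{i>k}z_i^\top Hz_i\ =\ \sum_{i>k}z_i^\top Mz_i\ \ge\ \sum_{i>k}\lambda_i. \tag{5}
$$

The first step holds because $H\succeq0$ and the $z_i$ extend to an orthonormal basis. The second holds because $Wz_i=0$. The third holds because $z_i^\top Mz_i$ is a weighted average of $\lambda_1,\dots,\lambda_i$.

**Attaining the bound.** The pair (3) has $W=FU_kU_k^\top$. So $(F-W)u_i$ is $0$ for $i\le k$ and $Fu_i$ for $i>k$, which gives $\operatorname{Tr}H=\sum_{i>k}\lambda_i$. By (4) and (5), this pair is a global minimizer with the stated loss. ∎

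## B. Linear MAEs: Finding all minima and critical points

**Proof of Proposition 2.** The loss depends only on $AB$, so sufficiency follows from Theorem 1.

Conversely, let $(A,B)$ be a global minimizer. Since $q>0$, equality holds throughout (5). A weighted average of $\lambda_1,\dots,\lambda_i$ equals $\lambda_i$ only if all its weight lies on eigenvalues equal to $\lambda_i$. Hence $Mz_i=\lambda_iz_i$ for every $i>k$. Complete these vectors to an orthonormal eigenbasis by adding $z_1,\dots,z_k$ with the remaining eigenvalues $\lambda_1,\dots,\lambda_k$, and put $Z=[z_1\ \cdots\ z_k]$.

Equality in the first step of (5) gives $z_j^\top Hz_j=0$ for $j\le k$. As $V$ is positive definite, $WZ=FZ$. We also have $Wz_i=0$ for $i>k$, so $W=FZZ^\top$.

Now suppose $k\le\operatorname{rank}X$. Since $\ker M=\ker S=\ker X$, we have $\lambda_k>0$. Thus $(WZ)^\top V(WZ)=Z^\top MZ$ is invertible, which forces $\operatorname{rank}B=k$. The rows of $B$ are orthogonal to $z_{k+1},\dots,z_d$, so $B=CZ^\top$ with $C$ invertible. Finally, $AC=WZ=FZ$. ∎

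**Proof of Proposition 3.** By (4), the gradients in $A$ and $B$ are $-2qV(F-AB)B^\top$ and $-2qA^\top V(F-AB)$. They vanish exactly when

$$
FB^\top=ABB^\top,\qquad SA=B^\top A^\top VA. \tag{6}
$$

Since $M=SF$, these equations give

$$
MB^\top=SABB^\top=B^\top\big(A^\top VABB^\top\big).
$$

The column space of $B^\top$ is therefore invariant under the symmetric matrix $M$, so it has an orthonormal basis of eigenvectors. The first equation in (6) says that $F$ and $AB$ agree on this space. Hence $FP=ABP=AB$.

If $\operatorname{rank}B=k$, let $Q$ have this basis as its columns. Then $B=CQ^\top$ with $C$ invertible, and $AC=ABQ=FQ$.

Conversely, let $A=FQC^{-1}$ and $B=CQ^\top$, where $Q^\top Q=I$ and $MQ=Q\Lambda$ with $\Lambda$ diagonal. Both sides of the first equation in (6) equal $FQC^\top$, and both sides of the second equal $Q\Lambda C^{-1}$. So $(A,B)$ is a critical point. ∎
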